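# Quickest Flows Over Time with Indivisible Packets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flows over time treat traffic as a fluid, although vehicles, containers and data packets cannot be split. We determine how much this idealization costs. Suppose that all packets have size at most one and that, on every arc, capacity times transit time is at least $L\ge 1$. We prove that the packets can be routed unsplit within $1+O(L^{-2/3})$ times the makespan of a quickest multicommodity flow over time. The bound does not depend on the size of the network or on the number of packets. A schedule attaining it, within any given cost budget, can be computed deterministically in time polynomial in the input size and $L$.

The error term is optimal up to a constant factor. For every sufficiently large $L$, there are instances with gap $1+\Omega(L^{-2/3})$, and it is NP-hard to approximate the optimal packet makespan within a factor $1+\Omega(L^{-2/3})$.

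For classical packet routing along given paths with congestion $C$ and dilation $D$, our method yields schedules of length $C+O(C^{1/3}D^{2/3}+D)$. The upper bounds use the recent solution of the Komlós problem.

## 1 Introduction

In the model of Ford and Fulkerson [7], every arc $e$ of a network has a capacity $u_e$, which limits the rate of inflow, and a transit time $\tau_e$. Fleischer and Skutella [6] showed that quickest multicommodity flows in this model can be approximated to any precision, even under a cost budget. Their solutions divide each commodity into thin streams that take different routes at different times. In most applications, however, the objects being moved are indivisible. It is natural to ask whether the precision of the fluid solution carries over to these objects.

Without further assumptions it does not. On a path of $\ell$ arcs with unit capacities and zero transit times, one unit of fluid needs one time unit. A unit packet, which must be received completely before it is forwarded, needs $\ell$.

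The relevant parameter is the product $u_e\tau_e$, the amount of traffic on arc $e$ when it runs at capacity. It is the number of cars on a road segment, or the bandwidth-delay product of a communication link. This number is often large. But it is a local quantity and does not grow with the network, so a useful bound must not depend on the network's size. We prove such a bound and show that it is tight.

### 1.1 Results from the Literature

**Multicommodity flows over time.** The fractional quickest multicommodity flow problem is NP-hard [11]. The approximation scheme of [6] combines a condensed time-expanded network with averaging of flow over time windows. Sering, Vargas Koch, and Ziemke [22] prove that a packet model converges to flows over time when the network is fixed and the discretization is refined.

**Congestion and dilation.** Leighton, Maggs, and Rao [16] show that unit packets can be sent along given paths in $O(C+D)$ steps with queues of constant size. Here $C$ is the largest number of paths through an arc and $D$ is the largest number of arcs on a path. The constant was reduced in [21, 19, 12]. Closest to our question is the work of Peis and Wiese [19], whose constant improves as bandwidths or transit times grow. Rothvoß [20] gives a short proof based on conditional expectations and shows that the constant cannot be one. For $C\gg D$, schedules of length $(1+o(1))C$ exist [21, Chapter 6]; see [2] for fixed networks.

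**Approximation algorithms.** Srinivasan and Teo [24] obtain a constant-factor approximation when the paths must be chosen as well. Koch, Peis, Skutella, and Wiese [15] extend this to message routing. These results go through $C+D$. Since $C+D$ can be almost twice the optimal makespan, bounds of this form cannot certify a ratio close to one. Packet routing in general is APX-hard [18].

**Discrepancy.** Guo, Fang, and Lu recently proved the Komlós conjecture and gave an algorithm for it; see [9, 14]. Bansal, Rohwedder, and Svensson [1] relate discrepancy to flow time scheduling. Charikar, Newman, and Nikolov [4] derive tight hardness results for discrepancy from set splitting.

### 1.2 Contributions of this Paper

Let all packets have size at most one, and let $u_e\tau_e\ge L\ge1$ for all arcs. Write $T^*$ for the makespan of a quickest flow over time and $\mathrm{OPT}$ for that of a quickest packet schedule. Both may use storage at nodes.

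**The gap between fluid and packets.** In Section 3 we prove that
$$T^*\le \mathrm{OPT}\le \bigl(1+O(L^{-2/3})\bigr)\,T^* ,$$
also in the presence of a cost budget. A schedule within this bound can be computed in time polynomial in the input size and $L$. Hence the approximation scheme of [6] extends to indivisible packets once $L$ exceeds a constant times $\varepsilon^{-3/2}$.

**Matching lower bounds.** In Section 4 we show that, for every sufficiently large $L$, the gap can be $1+\Omega(L^{-2/3})$. We also show that approximating $\mathrm{OPT}$ within such a factor is NP-hard. Both statements hold for unit packets and unit capacities, without costs. Thus $L=\Theta(\varepsilon^{-3/2})$ is the threshold at which the fluid model becomes accurate to within $1+\varepsilon$. Unless P = NP, it is also the threshold at which packet routing becomes $(1+\varepsilon)$-approximable.

**Waiting versus throughput.** The upper bound comes from a more general rounding theorem. If the flow leaves enough spare time on every arc to transmit $\Theta(q)$ unit packets, then rounding loses only an $O(1/q^2)$ fraction of the throughput, plus a start-up delay. Creating this spare time costs a fraction $O(q/L)$ of the makespan, and the two losses balance at $q=L^{1/3}$.

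For classical packet routing, the same theorem gives schedules of length $C+O(C/q^2+qD)$ with queues of size $O(q)$. The case $q=1$ is the theorem of Leighton, Maggs, and Rao. The best choice of $q$ gives $C+O(C^{1/3}D^{2/3}+D)$. We do not claim that this last bound is tight, since our lower bounds use a choice of routes.

## 2 Preliminaries

We consider a directed network with capacities $u_e>0$ and transit times $\tau_e\ge0$. The input lists $k$ packets. Packet $i$ has a source $s_i$, a sink $t_i\ne s_i$, and a size $d_i\in(0,1]$. Sending it through arc $e$ costs $d_ic_{e,i}\ge0$. All data are rational, and paths never repeat an arc. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.1 Packet Schedules

A *packet schedule* gives every packet $i$ an $s_i$-$t_i$-path $(e_1,\dots,e_\ell)$ and entry times $\vartheta_1,\dots,\vartheta_\ell\ge0$. The packet occupies the entrance of $e_j$ during $[\vartheta_j,\vartheta_j+d_i/u_{e_j})$. It is available at the head of $e_j$ at time $\vartheta_j+d_i/u_{e_j}+\tau_{e_j}$, and it may not enter the next arc earlier. On each arc, the occupation intervals of different packets must be disjoint. The *makespan* is the time at which the last packet is available at its sink.

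If sizes and capacities are one and transit times are integral, then rounding all entry times down preserves feasibility. In this case we may assume that entry times are integral.

### 2.2 Flows Over Time

In the fractional problem, packet $i$ becomes a commodity with demand $d_i$. Flow may be split and stored at nodes, and the total rate entering $e$ may never exceed $u_e$; see [6, Section 2.2]. Every packet schedule is such a flow, so $T^*\le\mathrm{OPT}$. If a cost budget is given, both quantities refer to solutions within the budget, and we assume that such solutions exist.

We use a path-based description of flows. A *trajectory* $R$ of commodity $i$ consists of an $s_i$-$t_i$-path $(e_1,\dots,e_\ell)$ and times $\theta_1,\dots,\theta_{\ell+1}\ge 0$ with $\theta_{j+1}\ge\theta_j+\tau_{e_j}$. We also write $\theta_{R,e_j}$ for $\theta_j$. A *pulse* with weight $x$ and duration $\Delta>0$ sends $d_ix$ units at a constant rate along the time shifts of $R$ by amounts in $[0,\Delta)$.

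A *pulse flow* $f$ is a finite family of pulses that obeys the capacities and has total weight one for each commodity. The shifted trajectories are the *trajectories of $f$*, and the *time horizon* of $f$ is the supremum of their final times. We need three more terms:

- The *latency* $H$ of $f$ is the maximum of $\sum_{e\in P}1/u_e$ over its paths $P$.
- The flow has *slack* $z$ if all its trajectories satisfy $\theta_{j+1}-\theta_j\ge\tau_{e_j}+z/u_{e_j}$ for all $j$.
- The flow is *storage-free* if all its trajectories satisfy $\theta_{j+1}-\theta_j=\tau_{e_j}$ for all $j$.

**Theorem 2.1** (Fleischer and Skutella [6, Theorem 4.10]). *For any $\varepsilon>0$, a pulse flow within the cost budget and with time horizon at most $(1+\varepsilon)T^*$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

The pulses come from a path decomposition of the static flow in the condensed time-expanded network. Cycles in the underlying network are replaced by waiting.

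### 2.3 Vector Balancing

**Theorem 2.2** (Guo, Fang, and Lu [9]). *For vectors $v_1,\dots,v_N$ of Euclidean norm at most one, there are signs $\sigma_p\in\{\pm1\}$ with $\|\sum_p\sigma_pv_p\|_\infty=O(1)$. They can be found deterministically in polynomial time.*

An elementary proof of existence is given in [14]. The algorithm of [9] uses real arithmetic. Polynomial bit complexity for rational input is due to Li; see [9, Section 1.2].

## 3 Rounding Flows Over Time

Throughout Sections 3.1 to 3.4, we fix an integer $q\ge1$ and a pulse flow $f$ with latency $H$. Arcs not used by $f$ are deleted, so $1/u_e\le H$ for all $e$. A *scale* is an integer power of two, possibly with negative exponent. Let $W_0$ be the scale with $qH\le W_0<2qH$.

The algorithm has three steps.

1. Select one trajectory of $f$ for each packet, so that capacities are almost obeyed after averaging over windows of length $W_0$.
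2. Replace the averaging by actual delays, fixing one scale at a time, from coarse to fine.
3. Stretch time by a factor $1+O(1/q^2)$ and resolve the remaining conflicts with a queue at every arc.

The averaging is taken from [6]. Hierarchical delays go back to [16]. Fixing them by conditional expectations, while spreading the waiting over many arcs, follows [20]. The new elements are a balancing lemma that replaces the Lovász Local Lemma, arc weights that make the errors of all scales summable, and a reflection that keeps each delay exactly uniform.

### 3.1 Scales and Weights

A scale $W$ is *active* for arc $e$ if $u_eW\ge1$. In that case we define a *tolerance* and a *weight* by
$$a_e(W):=\Bigl\lceil\max\bigl\{(u_eW)^{1/3},\ (u_eW)^{2/3}/q\bigr\}\Bigr\rceil,\qquad \omega_e(W):=a_e(W)^{-2}\le1 .$$
For inactive scales we set $\omega_e(W):=0$. Up to a constant, the error that an active scale may cause on a time interval of length $\lambda$ is
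$$\eta_e(W,\lambda):=a_e(W)\,\min\{1,(\lambda/W)^{3/4}\}.$$

**Lemma 3.1.** *For every arc $e$:*

*(i) $W\omega_e(W)\le q/u_e$ for every scale $W$, and $\sum_W W\omega_e(W)=O(q/u_e)$;*

*(ii) $\sum_{W\text{ active}}\eta_e(W,\lambda)=O(q+u_e\lambda/q^2)$ for all $\lambda\ge0$.*

*Proof.* Put $x=u_eW$. Then $W\omega_e(W)\le u_e^{-1}\min\{x^{1/3},q^2x^{-1/3}\}$. The minimum equals $q$ at $x=q^3$ and decreases geometrically on both sides. This proves (i).

For (ii), put $y=u_e\lambda$. For active scales we have $a_e(W)\le2(x^{1/3}+x^{2/3}/q)$. For $p\in\{1/3,2/3\}$, the sum of $x^p\min\{1,(y/x)^{3/4}\}$ over all scales is $O(y^p)$, because $0<p<3/4$. So the sum in (ii) is $O(y^{1/3}+y^{2/3}/q)$. Both terms are at most $q$ if $y\le q^3$, and at most $y/q^2$ otherwise. □

### 3.2 Balancing Functions of Time

For a function $G$ and an interval $I=[a,b]$, let $G(I):=G(b)-G(a)$. A *$W$-bump* is a continuous, piecewise linear function $g:\mathbb R\to[-1,1]$ that vanishes outside an interval of length $4W$ and whose derivative has total variation at most $4/W$.

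**Lemma 3.2.** *Consider items $p=1,\dots,N$. Each item has a real number $\mathrm{cost}(p)$ and a finite set $S_p$ of pairs $(e,W)$ with $W$ active for $e$. For each $(e,W)\in S_p$ it has a function $g_{p,e,W}$ that is a sum of at most two $W$-bumps. Put $g_{p,e,W}:=0$ for all other pairs. Suppose that*
$$\sum_{(e,W)\in S_p}\omega_e(W)\le4\qquad\text{for all }p.$$
*Then there are signs $\sigma_p$ with $\sum_p\sigma_p\,\mathrm{cost}(p)\le0$ such that, for all active pairs $(e,W)$ and all intervals $I$,*
$$\Bigl|\sum_p\sigma_p\,g_{p,e,W}(I)\Bigr|=O\bigl(\eta_e(W,|I|)\bigr).$$
*The signs can be found in polynomial time, provided that the supporting intervals are given and each bump can be evaluated to within $1/M$ in time polynomial in the input size and $M$.*

*Proof.* We use the Faber–Schauder expansion, as in Ciesielski's description of Hölder spaces [5]. Fix $W$. For a function $g$ and $z\in\mathbb Z$, let $g^{0,z}:=g(zW)$. For $\nu\ge1$ and $\delta=2^{-\nu}W$, let
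$$g^{\nu,z}:=g\bigl((2z+1)\delta\bigr)-\tfrac12g(2z\delta)-\tfrac12g\bigl((2z+2)\delta\bigr).$$
Define the linear map $\Phi_W(g):=\bigl((7/4)^\nu g^{\nu,z}\bigr)_{\nu,z}$.

Let $g$ be a $W$-bump. At most four of the numbers $g^{0,z}$ are nonzero. For $\nu\ge1$, the number $|g^{\nu,z}|$ is at most $\delta/2$ times the variation of $g'$ on $(2z\delta,(2z+2)\delta)$. Hence
$$\sum_z|g^{\nu,z}|\le2\cdot2^{-\nu}\quad(\nu\ge1),\qquad\|\Phi_W(g)\|_2^2\le4+4\sum_{\nu\ge1}(7/8)^{2\nu}\le25.\tag{1}$$

Conversely, let $G$ be continuous with compact support, and let $\|\Phi_W(G)\|_\infty\le \mu$. Let $G_0$ be the linear interpolant of $G$ on the grid $W\mathbb Z$. For $\nu\ge1$, let $G_\nu$ be the difference between the interpolants on the grids of widths $2^{-\nu}W$ and $2^{1-\nu}W$. Then $G=\sum_\nu G_\nu$. Moreover, $|G_\nu|\le \mu(4/7)^\nu$, and the slopes of $G_\nu$ are at most $2\mu(4/7)^\nu2^\nu/W$ in absolute value. Therefore
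$$|G(I)|\le2\mu\sum_{\nu\ge0}(4/7)^\nu\min\{1,2^\nu|I|/W\}=O(\mu)\,\min\{1,(|I|/W)^{3/4}\}.\tag{2}$$
The last step uses $\min\{1,2^\nu y\}\le2^{3\nu/4}\min\{1,y^{3/4}\}$ and $2^{3/4}<7/4$.

Now let $v_p$ be the concatenation of the vectors $\Phi_W(g_{p,e,W})/a_e(W)$ over all active pairs $(e,W)$. By (1),
$$\|v_p\|_2^2\le100\sum_{(e,W)\in S_p}\omega_e(W)\le400 .$$
Also by (1), every coordinate of $v_p$ at level $\nu\ge1$ has absolute value at most $4(7/8)^\nu$. So there is a level $\nu_0=O(\log 2N)$ beyond which all coordinates of $\sum_p\sigma_pv_p$ lie in $[-1,1]$, whatever the signs.

Up to level $\nu_0$, only polynomially many coordinates can be nonzero. Applying Theorem 2.2 to these gives $\|\sum_p\sigma_pv_p\|_\infty=O(1)$. For this conclusion it suffices to know the coordinates to inverse polynomial accuracy. Now apply (2) to $G=\sum_p\sigma_pg_{p,e,W}$ with $\mu=O(a_e(W))$. Finally, reverse all signs if the signed cost is positive. □

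### 3.3 Selecting Trajectories

**Lemma 3.3.** *In polynomial time one can select a trajectory $R_i$ of $f$ for every packet $i$, with total cost at most that of $f$, such that the following holds. If $U_0$ is uniform on $[0,W_0]$, then for all arcs $e$ and intervals $I$,*
$$\sum_{i:\,e\in R_i}d_i\Pr[\theta_{R_i,e}+U_0\in I]\le u_e|I|+O(q+u_e|I|/q^2).\tag{3}$$

*Proof.* Replace each pulse of weight $x$ and duration $\Delta$ by $k$ trajectories of weight $x/k$, with shifts $0,\Delta/k,\dots,(k-1)\Delta/k$. The amount that the pulse sends into an arc during an interval grows by at most $x/k$. Over all pulses, the growth is at most one.

Let $\mathcal R$ be the resulting family of trajectories. Let $x_R$ be the weight of $R$ and $d_R$ the size of its packet. Put $B=\lceil\log_2|\mathcal R|\rceil$. Round all weights down to multiples of $2^{-B}$, and give each packet's remainder to its cheapest trajectory. This moves a total weight of at most one and does not increase the cost. Now at most $u_e|I|+2$ units enter $e$ during any interval $I$.

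Let $\rho_W$ be the distribution function of the uniform distribution on $[0,W]$, and put
$$N^x_e(\theta):=\sum_{R\ni e}d_Rx_R\,\rho_{W_0}(\theta-\theta_{R,e}).$$
Averaging over the shift gives $N_e^x(I)\le u_e|I|+2$.

Let $W_{\max}\geq W_0$ be a scale with $W_{\max}\ge kq^2H$. The function $\Lambda_W:=\rho_W-\rho_{2W}$ is a $W$-bump, and
$$\rho_{W_0}=\rho_{W_{\max}}+\sum_{W_0\le W<W_{\max}}\Lambda_W.\tag{4}$$
For any weights summing to one per packet, the term $\rho_{W_{\max}}$ contributes between $0$ and $k|I|/W_{\max}\le u_e|I|/q^2$ to $N_e^x(I)$.

We round the weights one binary digit at a time, as in [17]. At the start of step $b=B,\dots,1$, all weights are multiples of $2^{-b}$. Each packet $i$ then has an even number of trajectories whose weight is an odd multiple of $2^{-b}$. Group these into pairs.

Each pair $p=(R,R')$ is an item for Lemma 3.2. Its cost is the cost of $R$ minus the cost of $R'$. For arcs $e$ of $R$ or $R'$ and scales $W_0\le W<W_{\max}$, put
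$$g_{p,e,W}(\theta):=d_i\Lambda_W(\theta-\theta_{R,e})-d_i\Lambda_W(\theta-\theta_{R',e}),$$
omitting a term if its trajectory avoids $e$. These scales are active, since $W_0\ge1/u_e$. By Lemma 3.1(i), the weight of an item is at most $2\sum_{W\ge W_0}qH/W\le4$.

Using the signs from Lemma 3.2, add $\sigma_p2^{-b}$ to $x_R$ and subtract it from $x_{R'}$. The weights stay nonnegative and become multiples of $2^{1-b}$. The cost does not increase. The contribution of $\Lambda_W$ to $N_e^x(I)$ changes by $O(2^{-b}\eta_e(W,|I|))$.

After the last step, every packet has one trajectory of weight one, and $N^x_e(I)$ is the left side of (3). Sum the changes over $b$ and over the terms of (4), and apply Lemma 3.1(ii). □

### 3.4 Fixing the Delays

**Lemma 3.4.** *There is an absolute constant $c\in\mathbb N$ with the following property. Let each packet have the trajectory from Lemma 3.3, with arcs $e_j$ and times $\theta_j$. In polynomial time one can assign it target times $X_j\in[\theta_j,\theta_j+W_0]$, $j=1,\dots,\ell$, such that:*

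*(i) $|(X_{j+1}-X_j)-(\theta_{j+1}-\theta_j)|\le cq/u_{e_j}$ for all $j<\ell$;*

*(ii) for every arc $e$ and closed interval $I$, the packets whose target time at $e$ lies in $I$ have total size at most $(1+c/q^2)\,u_e|I|+cq$.*

*Proof.* We define random target times that always satisfy (i). We then fix the randomness so that (ii) holds.

*Random delays.* Let $W_{\min}$ be the largest scale that is inactive for all arcs. We use the scales $W_{\min}\le W\le W_0$. Each packet has independent fair bits $\beta_{W,b}\in\{0,1\}$ for $-1\le b\le\ell$, and an independent variable $U$ that is uniform on $[0,W_{\min})$. For $z=b+\varphi$ with $b$ integral and $0\le\varphi<1$, put
$$y_W(z):=\beta_{W,b}+(1-\varphi)\beta_{W,b-1}+\varphi\,\beta_{W,b+1}.$$
We call $\beta_{W,b}$ the *principal bit* at $z$. The function $y_W$ is continuous, is 1-Lipschitz, and takes values in $[0,2]$. Define
$$z_{W,j}:=\sum_{l<j}\omega_{e_l}(W),\qquad Z_j:=U+\sum_WW\,y_W(z_{W,j}),\qquad X_j:=\theta_j+\operatorname{dist}(Z_j,2W_0\mathbb Z).$$
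Clearly $X_j\in[\theta_j,\theta_j+W_0]$. By Lemma 3.1(i),
$$|Z_{j+1}-Z_j|\le\sum_WW\omega_{e_j}(W)=O(q/u_{e_j}).$$
The distance function is 1-Lipschitz, so (i) holds for every outcome.

We record two facts about $Z_j$.

(A) The contribution of $U$ and of all scales below $W$ lies in $[0,2W]$.

(B) The contribution of $U$ and of the principal bits of the scales below $W$ is uniform on $[0,W)$. It is independent of all other terms of $Z_j$.

Fact (B) also holds for $W=2W_0$. So $Z_j$ is uniform modulo $2W_0$, and $X_j-\theta_j$ is uniform on $[0,W_0]$.

Write $X_{i,e}$ for the target time of packet $i$ at arc $e$. At any point of the procedure below, let
$$N_e(\theta):=\sum_{i:\,e\in R_i}d_i\Pr[X_{i,e}\le\theta\mid\text{the bits fixed so far}].$$
Initially, $N_e(I)$ is the left side of (3).

*Fixing one scale.* We treat the scales in decreasing order. The bits $\beta_{W,b}$ of all packets are fixed in three rounds, according to $b$ modulo 3. Each target time depends on at most one bit of a round.

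Every bit $p$ of the round, say $\beta_{W,b}$ of packet $i$, is an item of cost zero. The set $S_p$ consists of the pairs $(e_j,W)$ with $W$ active for $e_j$ and $b-1<z_{W,j}<b+2$. The arcs satisfying this inequality are consecutive on the path, and all but the last have total weight at most three. So the item has weight at most four. For $(e,W)\in S_p$, put
$$g_{p,e,W}(\theta):=\frac{d_i}2\Bigl(\Pr[X_{i,e}\le\theta\mid\beta_{W,b}=1]-\Pr[X_{i,e}\le\theta\mid\beta_{W,b}=0]\Bigr),$$
where we also condition on the bits fixed earlier. If each bit is set to $(1+\sigma_p)/2$, then $N_e$ changes by exactly $\sum_p\sigma_pg_{p,e,W}$ for every arc $e$ for which $W$ is active.

We claim that $g_{p,e,W}$ is a $W$-bump. All larger scales are fixed. By (A) and $y_W\in[0,2]$, both conditional distributions of $X_{i,e}$ lie in one interval of length $4W$. By (B), each is a finite mixture of uniform distributions on intervals of length $W$, mapped by $\operatorname{dist}(\cdot,2W_0\mathbb Z)$ and shifted. Since $W\le W_0$, this map folds such an interval at most once. The image density is thus a sum of at most two indicator functions of intervals, each divided by $W$. It has total variation at most $4/W$. With the factor $d_i/2$, the claim follows.

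The bump can be evaluated efficiently. Keep the uniform variable from (B), and drop the non-principal terms of all scales below $W/M$. This moves $X_{i,e}$ by $O(W/M)$. Its density is at most $2/W$, so the probabilities change by $O(1/M)$. Only $O(\log M)$ other unfixed bits remain, and we enumerate their values.

Lemma 3.2 therefore applies. Each round changes $N_e(I)$ by $O(\eta_e(W,|I|))$ whenever $W$ is active for $e$. When all bits are fixed, we set $U:=0$.

*Summing the errors.* Fix an arc $e$, and let $W_e<2/u_e$ be its smallest active scale. Consider the moment just after scale $W_e$ has been treated. By (3) and Lemma 3.1(ii), all intervals $I$ then satisfy
$$N_e(I)\le u_e|I|+O(q+u_e|I|/q^2).$$
By (A), the values still possible for any $X_{i,e}$ differ by at most $2W_e<4/u_e$. Let $I^+$ be $I$ extended by $4/u_e$ on both sides. A packet whose final target time lies in $I$ contributes its full size to $N_e(I^+)$ at this moment. Since $u_e|I^+|=u_e|I|+8$, property (ii) follows. □

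### 3.5 The Packet Schedule

**Theorem 3.5.** *Let $c$ be the constant of Lemma 3.4, let $q\ge1$ be an integer, and put $\alpha:=1+c/q^2$. Let $f$ be a pulse flow with slack $2cq$, time horizon $T$ and latency $H$. In polynomial time one can compute a packet schedule with makespan at most $\alpha(T+2qH)$ and cost at most that of $f$. Each packet follows the path of one of its trajectories in $f$, and for $j<\ell$ its entry times satisfy*
$$\vartheta_{j+1}-\vartheta_j\le\alpha(\theta_{j+1}-\theta_j)+O(q/u_{e_j}+q/u_{e_{j+1}}).\tag{5}$$

*Proof.* Take the paths from Lemma 3.3 and the target times from Lemma 3.4. Treat each arc $e$ separately. Release packet $i$ there at time $\alpha X_{i,e}$, and let the packets enter in order of release, without unnecessary idle time.

Consider a packet released at time $y$ and served in a busy period that began at $y_0$. By Lemma 3.4(ii), the packets released during $[y_0,y]$ have total size at most $u_e(y-y_0)+cq$. So the packet has completely entered $e$ by time $y+cq/u_e$.

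It follows that a packet is available at the head of $e_j$ by time $\alpha X_j+cq/u_{e_j}+\tau_{e_j}$. The slack and Lemma 3.4(i) give $X_{j+1}-X_j\ge\tau_{e_j}+cq/u_{e_j}$. Hence the packet is available no later than its release time at $e_{j+1}$, and the schedules of the individual arcs form a packet schedule.

The packet reaches its sink by time
$$\alpha(\theta_\ell+W_0)+cq/u_{e_\ell}+\tau_{e_\ell}\le\alpha(\theta_{\ell+1}+W_0)\le\alpha(T+2qH).$$
Finally, (5) follows from $\alpha X_j\le\vartheta_j\le\alpha X_j+cq/u_{e_j}$ and Lemma 3.4(i). □

When all products $u_e\tau_e$ are large, a small stretch of time creates the required slack. This yields our main upper bound.

**Theorem 3.6.** *Let $L\ge1$. Suppose that all packets have size at most one and that $u_e\tau_e\ge L$ for all arcs.*

*(i) Every pulse flow with time horizon $T$ can be turned, in polynomial time, into a packet schedule of no greater cost with makespan at most $(1+O(L^{-2/3}))\,T$. If the flow is storage-free, a packet waits at most $O(L^{-2/3})(\tau_e+\tau_{e'})$ between consecutive arcs $e$ and $e'$.*

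*(ii) A packet schedule within the cost budget with makespan at most $(1+O(L^{-2/3}))\,T^*$ can be computed deterministically in time polynomial in the input size and $L$.*

*Proof.* Put $q:=\lfloor L^{1/3}\rfloor$. Multiply all trajectory times and pulse durations by $\beta:=1+2cq/L$. Flow rates decrease, so capacities are still obeyed. Since $(\beta-1)\tau_e\ge2cq/u_e$, the new flow has slack $2cq$.

Every path $P$ of the flow satisfies $\sum_{e\in P}1/u_e\le\sum_{e\in P}\tau_e/L\le T/L$. Theorem 3.5 therefore gives makespan at most
$$\Bigl(1+\frac c{q^2}\Bigr)\Bigl(1+\frac{2cq}L+\frac{2q}L\Bigr)T=\bigl(1+O(L^{-2/3})\bigr)T.$$
If the original flow is storage-free, (5) bounds the waiting time by $(\alpha\beta-1)\tau_e+O(q/L)(\tau_e+\tau_{e'})$. This proves (i). For (ii), apply (i) to the flow from Theorem 2.1 with $\varepsilon=1/q^2$. □

Classical packet routing is the case $d_i=u_e=1$ and $\tau_e=0$, in which crossing an arc takes one step.

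**Corollary 3.7.** *Consider unit packets with given paths of congestion $C$ and dilation $D$. For every integer $q\ge1$, one can compute in polynomial time a schedule of length $C+O(C/q^2+qD)$ in which only $O(q)$ packets that have left their sources wait for any one arc at any time. In particular, there is a schedule of length $C+O(C^{1/3}D^{2/3}+D)$.*

*Proof.* Send each packet as one pulse of duration $C$ with $\theta_j=2cq(j-1)$. Each pulse has rate $1/C$, so this is a pulse flow. It has slack $2cq$, latency $D$, and time horizon $C+2cqD$. Apply Theorem 3.5 and round the entry times down.

By (5), a packet waits $O(q)$ steps at each intermediate node. An arc admits one packet per step, so only $O(q)$ such packets can be waiting for it. For the last claim, take $q=\lceil(C/D)^{1/3}\rceil$. □

## 4 Matching Lower Bounds

We now show that the error term of Theorem 3.6 is best possible. Our network consists of heavily loaded *roads*, each passing through $\Theta(r)$ bottleneck arcs called *gates*. In every time window, each gate is also used by $\Theta(r)$ packets that have a choice between two routes.

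A fluid splits these packets evenly. Indivisible packets typically cause an imbalance of order $\sqrt r$ at a gate, unless a given instance of set splitting is nearly satisfiable. Along a road, the imbalances add up to a delay of order $r^{3/2}$. The time horizon is of order $rL$, and we take $r\approx L^{2/3}$.

### 4.1 A System of Linear Forms

As in [4], we start from 2-2 set splitting. An instance is a family of four-element sets of $\pm1$-variables. A set is satisfied if its variables sum to zero.

**Theorem 4.1** (Guruswami [10]; see [3] and [23, Theorem 3.1]). *There is a constant $B_0\ge4$ such that, among instances in which each variable lies in at most $B_0$ sets, it is NP-hard to distinguish satisfiable instances from those in which every assignment violates at least a $1/13$ fraction of the sets.*

We call these *yes-instances* and *no-instances*. An example of a no-instance is the family of all four-element subsets of five variables.

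Introduce a separate variable $\chi_j$, $j\in J$, for every occurrence of an original variable. Define a set $\mathcal F$ of linear forms in three classes:

- For every original variable with occurrences $j_1,j_2,\dots$, take the differences $\chi_{j_l}-\chi_{j_{l+1}}$. Such a form has class 1 if $l$ is odd and class 2 if $l$ is even.
- For every set, take the sum of its four occurrences. These forms have class 3.

We write $\mathrm{cl}(F)$ for the class of $F$ and $j\in F$ if $F$ contains $\chi_j$. The coefficient of $\chi_j$ is $F_j\in\{\pm1\}$, and the number of variables is $|F|\in\{2,4\}$. Forms of the same class share no variable.

**Lemma 4.2.** *Let $\gamma:=1/(65B_0)$.*

*(i) For a yes-instance, some assignment makes all forms zero. For a no-instance, every assignment leaves at least $\gamma|\mathcal F|$ forms nonzero.*

*(ii) Every cycle in the incidence graph of variables and forms contains at least four forms.*

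*(iii) Call two variables adjacent if they share a form. The variables can be colored with $\kappa:=156$ colors so that distinct variables at distance at most three have different colors.*

*Proof.* (i) The first claim is clear. Suppose that an assignment leaves $v$ forms nonzero. Give each original variable the value of its first occurrence. This violates at most $B_0v$ sets. The number of forms is at most five times the number of sets, and the second claim follows.

(ii) The differences alone form no cycle. A form of class 3 links occurrences of different original variables, so a cycle contains at least two such forms. They share no variable, so they are separated by a difference in both directions around the cycle.

(iii) Each variable has at most five neighbors. Color greedily. □

We denote the color of $j$ by $\mathrm{col}(j)$.

### 4.2 Gates, Lines, and Roads

Fix an even integer $K\ge(50/\gamma)^2$. For a sufficiently large integer $L$, put
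$$r:=\lfloor L^{2/3}\rfloor,\qquad h:=Kr,\qquad\Gamma:=\mathbb Z_{3h}^{\kappa}\times\mathbb Z_{3h}^{\{0,\dots,r\}}.$$
There are $h$ *rounds* $t=0,\dots,h-1$. Round $t$ consists of the *stages* $n=3t+1,\,3t+2,\,3t+3$. Unit vectors are written $\mathbf 1_a$. We define three kinds of objects.

- A *gate* is a triple $g=(F,t,p)$ of a form, a round, and a *position* $p\in\Gamma$. Its stage is $3t+\mathrm{cl}(F)$.
- A *line* is a triple $(j,a,z)$ with $j\in J$, an *index* $a\in\{1,\dots,r\}$, and $z\in\Gamma$. Its position at stage $n$ of round $t$ is $z+(t\mathbf 1_{\mathrm{col}(j)},\,n\mathbf 1_a)$. It *meets* the gate $(F,t,p)$ if $j\in F$ and its position at the gate's stage is $p$.
- A *road* is a pair $(F,z)\in\mathcal F\times\Gamma$. It has index $0$, and its position at stage $n$ is $z+(0,\,n\mathbf 1_0)$. It meets the gate $(F,t,p)$ if its position at the gate's stage is $p$.

A gate of the form $F$ is met by exactly one road. For each $j\in F$ and each $a\in\{1,\dots,r\}$, it is met by exactly one line with variable $j$ and index $a$. A road meets one gate in every round, and a line meets at most one gate in every stage.

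The positions prevent packets from switching between lines and roads. Using directions in a lattice to force unique paths is a familiar device; see, for example, Hesse [13].

**Lemma 4.3.** *Let $g_0,\dots,g_m$ be gates with strictly increasing stages. For $l=1,\dots,m$, let $\lambda_l$ be a line or road meeting $g_{l-1}$ and $g_l$. If a line or road $\lambda$ meets $g_0$ and $g_m$, then $\lambda_l=\lambda$ for all $l$.*

*Proof.* Let $n_l$ and $t_l$ be the stage and round of $g_l$. Let $a_l$ and $a$ be the indices of $\lambda_l$ and $\lambda$. Comparing the second components of the positions gives
$$\sum_l(n_l-n_{l-1})\mathbf 1_{a_l}=(n_m-n_0)\mathbf 1_a .$$
All entries lie between $0$ and $3h-1$, so the equation holds over the integers. Hence $a_l=a$ for all $l$. If $a=0$ we are done, since each gate is met by only one road.

Otherwise, let $j_l$ and $j$ be the variables of $\lambda_l$ and $\lambda$. The same argument applied to the first components shows that $\mathrm{col}(j_l)=\mathrm{col}(j)$ whenever $t_l>t_{l-1}$.

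Suppose that the lemma fails. After discarding an initial part of the sequence, we may assume $\lambda_1\ne\lambda$. Both lines meet $g_0$ and have the same index, so $j_1\ne j$. Put $j_0:=j_{m+1}:=j$.

Let $g_0,\dots,g_p$ be the gates of the sequence in round $t_0$. Then $p\le2$, and the forms of these gates are distinct. The form of $g_l$ contains $j_l$ and $j_{l+1}$. So $j_{p+1}$ is within distance three of $j$. It also has the color of $j$, because either $p=m$ or $t_{p+1}>t_p$. Thus $j_{p+1}=j$.

Omitting the steps with $j_l=j_{l+1}$ leaves a nonempty closed trail through at most three forms. This contradicts Lemma 4.2(ii). □

### 4.3 Imbalance at the Gates

We shall choose a sign $\sigma(g,a)$ for every gate $g$ and every $a\in\{1,\dots,r\}$. A line $(j,a,z)$ then has two *routes*, labeled $+1$ and $-1$. If the line meets a gate $g$ of the form $F$, then $g$ belongs to the route labeled $\sigma(g,a)F_j$. A road has a single route, containing all its gates.

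Let $\chi$ assign a value $\pm1$ to every line, thereby choosing one of its routes. For a gate $g$ of the form $F$, let $v_{g,a}\in\{0,\pm2,\pm4\}$ be the value of $F$ on the lines of index $a$ that meet $g$. Exactly $(|F|+\sigma(g,a)v_{g,a})/2$ of these lines choose the route through $g$. So the number of chosen routes through $g$ is $r|F|/2+x_g(\chi)$, where
$$x_g(\chi):=\frac12\sum_{a=1}^r\sigma(g,a)\,v_{g,a}.$$
On every road and for every even $t$, we call the gates of rounds $t$ and $t+1$ *twins*.

**Lemma 4.4.** *For fixed $L$, one can choose the signs in polynomial time so that the following holds. If the instance is a no-instance, then every $\chi$ satisfies*
$$\sum_{\text{twins }\{g,g'\}}\max\{x_g(\chi),x_{g'}(\chi)\}\ \ge\ \frac{\gamma}{10}\,h\sqrt r\,|\mathcal F||\Gamma|.$$

*Proof.* Fix a form $F$. Let $S_F(\chi)$ be the part of the sum that comes from the gates of $F$. Let $Y_F(\chi)$ be the number of pairs $(g,a)$ with $g$ a gate of $F$ and $v_{g,a}\ne0$. Choose the $rh|\Gamma|$ signs at these gates independently and uniformly.

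Fix $\chi$ and twins $g,g'$. Suppose that $y\le2r$ of the values $v_{g,a},v_{g',a}$ are nonzero. Then $x_g-x_{g'}$ is a randomly signed sum of $y$ numbers, each of absolute value at least one. Both $x_g$ and $x_{g'}$ have mean zero, so Khintchine's inequality gives
$$\mathbb E\max\{x_g,x_{g'}\}=\tfrac12\,\mathbb E|x_g-x_{g'}|\ge\tfrac12\sqrt{y/3}\ge\frac y{5\sqrt r}.$$
Thus $\mathbb E\,S_F(\chi)\ge Y_F(\chi)/(5\sqrt r)$.

Changing one sign changes $S_F(\chi)$ by at most four. By McDiarmid's inequality, the bound
$$S_F(\chi)\ge\frac{Y_F(\chi)}{5\sqrt r}-5r\sqrt h\,|\Gamma|\tag{6}$$
fails with probability at most $\exp(-25r|\Gamma|/8)$. Only the values of $\chi$ on at most $4r|\Gamma|$ lines matter, and $25/8>4\ln2$. Hence some choice of signs satisfies (6) for all $\chi$. Exhaustive search finds such a choice in time depending only on $L$. We do this for every $F$.

Now consider a no-instance. Fix a round $t$, an index $a\ge1$, and $z\in\Gamma$. Give each variable $j$ the value of $\chi$ on the line $(j,a,z-(t\mathbf 1_{\mathrm{col}(j)},0))$. At stage $n$ of round $t$, all these lines have position $z+(0,n\mathbf 1_a)$. So each form $F$ takes the value $v_{g,a}$, where
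$$g=\bigl(F,\ t,\ z+(0,(3t+\mathrm{cl}(F))\mathbf 1_a)\bigr).$$
By Lemma 4.2(i), at least $\gamma|\mathcal F|$ of these values are nonzero.

As $t,a,z$ vary, every pair $(g,a)$ occurs exactly once. Therefore $\sum_FY_F(\chi)\ge\gamma|\mathcal F|\,hr|\Gamma|$. Summing (6) over $F$ gives
$$\sum_FS_F(\chi)\ge h\sqrt r\,|\mathcal F||\Gamma|\Bigl(\frac\gamma5-\frac5{\sqrt K}\Bigr).$$
The claim follows from the choice of $K$. □

### 4.4 The Network

Put $T_0:=(8h+2)L$. Every node $v$ receives a potential $\pi(v)$. Every arc $(v,v')$ has capacity one and transit time $\pi(v')-\pi(v)$.

- A gate of stage $n$ becomes an arc with its own two end nodes, of potentials $2nL$ and $(2n+1)L$.
- Along every route, in order of stages, an arc joins the head of each gate to the tail of the next.
- For every line or road $\lambda$ and every *window* $w\in\{0,\dots,h-1\}$, there is a new source and a new sink. The source has potential $-2wL$. The sink has potential $T_0-(2w+1)L$ if $\lambda$ is a line, and $T_0-(2w+2)L$ if it is a road.
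- For each route of $\lambda$, arcs lead from these sources to its first gate, and from its last gate to these sinks. If the route has no gate, each source is joined directly to its sink.

All transit times are positive multiples of $L$. In each window, every line sends one unit packet from its source to its sink, and every road $(F,z)$ sends $2L-r|F|/2$ unit packets. By Lemma 4.3, the only paths from a source of $\lambda$ to the corresponding sink are those along the routes of $\lambda$. For fixed $L$, the construction takes polynomial time.

At node $v$ and time $\theta$, we call $\theta-\pi(v)$ the *local time*. Transit does not change local time, and entering an arc takes a packet one unit. The packets of window $w$ start at local time $2wL$. At their sinks, time $T_0$ is local time $(2w+1)L$ for lines and $(2w+2)L$ for roads. We assume $L$ to be so large that $2r\le L$.

**Lemma 4.5.** *For every instance, $T^*\le T_0$.*

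*Proof.* Split every line packet of window $w$ equally between its two routes. Send it at a constant rate during the local times $[2wL,(2w+1)L)$, without waiting. A gate of $F$ then receives rate $r|F|/(2L)\le1$ during this interval.

The capacity left during $[2wL,(2w+2)L)$ is the same at all gates of a road, and its total is $2L-r|F|/2$. The road's demand fills it exactly. Every other arc is used by only one route and obeys its capacity as well. □

**Lemma 4.6.** *For a yes-instance, $\mathrm{OPT}\le T_0+9h+1$.*

*Proof.* Take an assignment that makes all forms zero. In every window, let line $(j,a,z)$ use the route labeled by the value of variable $j$. Then all $v_{g,a}$ vanish. So in each window a gate of $F$ is used by exactly $|F|/2$ line packets of each index $a$.

At this gate, give these packets the *offset* $2a-2$ if $|F|=2$, and the offsets $2a-2$ and $2a-1$ if $|F|=4$. The road packets receive the remaining offsets in $\{0,\dots,2L-1\}$ and keep them along the whole road.

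A packet of window $w$ with offset $o$ enters a gate of stage $n$ at local time $2wL+3n+o$. These times are distinct at every gate. The packet enters the following arc one unit later, and is available at its head after one more unit. This is early enough for the next gate, where the stage is larger and the offset is smaller by at most one.

The packet enters its first arc at a local time one less than that of its first gate. Thus the entry times on any arc adjacent to a gate are shifted entry times of that gate, and no conflicts arise. A direct arc carries at most one packet, which leaves immediately.

A packet that uses a gate arrives at local time at most $2wL+9h+o+2$. Here $o\le2L-1$ for roads and $o\le2r-1\le L-1$ for lines. The bound follows. □

**Lemma 4.7.** *For a no-instance, $\mathrm{OPT}>T_0+L$.*

*Proof.* Suppose that there is a schedule with makespan at most $T_0+L$. We may assume that its entry times are integral. Put $I_w:=[2wL,(2w+2)L)$. A line packet of window $w$ enters all its gates at local times in $I_w$. A road packet of window $w$ enters them at local times in $[2wL,(2w+3)L)$. Let $\chi^w$ record the routes taken by the line packets of window $w$.

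Fix a road of the form $F$ with gates $g_0,\dots,g_{h-1}$, and put $x_{t,w}:=x_{g_t}(\chi^w)$. For $0\le t<h$ and $1\le w\le h$, let $b_{t,w}$ be the number of the road's packets of window $w-1$ that enter $g_t$ at local time at least $2wL$. Put $b_{t,0}:=0$ for $t<h$, and $b_{h,w}:=L$ for all $w$. Then $0\le b_{t,w}\le L$. A packet's local time never decreases, so $b_{t,w}$ is nondecreasing in $t$.

During $I_w$, gate $g_t$ is entered by $r|F|/2+x_{t,w}$ line packets and by $2L-r|F|/2+b_{t,w}-b_{t,w+1}$ road packets. Their total is at most $2L$, so
$$x_{t,w}\le b_{t,w+1}-b_{t,w}.$$
For even $t$, monotonicity gives
$$\max\{x_{t,w},x_{t+1,w}\}\le b_{t+2,w+1}-b_{t,w}.$$
Sum this over all even $t<h$ and all $w<h$. The right side telescopes along the chains $(t,w),(t+2,w+1),\dots$, much as in the analysis of queues in series [8]. There are at most $2h$ chains, and each contributes at most $L$.

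Now sum over all $|\mathcal F||\Gamma|$ roads, and apply Lemma 4.4 to each of the $h$ assignments $\chi^w$. We obtain
$$h\cdot\frac\gamma{10}\,h\sqrt r\le2hL,\qquad\text{that is,}\qquad\gamma Kr^{3/2}\le20L .$$
But $\gamma K\ge2500$ and $r^{3/2}\ge L/3$. This is a contradiction. □

**Theorem 4.8.** *There are constants $c'>0$ and $L_0$ such that the following holds for every integer $L\ge L_0$. Consider instances without costs, with unit packets, unit capacities, and all transit times at least $L$.*

*(i) Some such instance has $\mathrm{OPT}\ge(1+c'L^{-2/3})\,T^*$.*

*(ii) It is NP-hard to approximate $\mathrm{OPT}$ on such instances within a factor $1+c'L^{-2/3}$.*

*Proof.* By Lemmas 4.5 and 4.7, the network built from any no-instance has
$$\frac{\mathrm{OPT}}{T^*}>\frac{T_0+L}{T_0}=1+\frac1{8h+2}.$$
For large $L$ we have $9h+1\le L/2$. By Lemmas 4.6 and 4.7, an approximation algorithm with ratio
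$$\frac{T_0+L}{T_0+L/2}=1+\frac1{16h+5}$$
would distinguish yes-instances from no-instances. Both claims follow from $h\le KL^{2/3}$. □

Theorem 4.8 also shows that the term $c/q^2$ in Theorem 3.5 cannot be replaced by $o(1/q^2)$. Otherwise, the proof of Theorem 3.6, with $q$ a small constant multiple of $L^{1/3}$, would contradict part (i).
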